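# The Size of Template-Free Gated Continuous Logic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Boolean structure of a loop invariant is rarely known before the invariant is found. The Gated Continuous Logic Networks (G-CLNs) of Yao, Ryan, Wong, Jana and Gu therefore replace a formula template by one fixed network, whose gates select a structure during training. Bounding the size that such a network needs is difficult, because it may repeat atoms, negate them, or learn other atoms altogether.

In this paper, we nearly determine this size for tree-shaped networks with polynomial atoms of bounded degree. Let $\kappa=(\log s)/h\ge4$. To express every invariant with $s$ atoms and depth $h$, a network needs at least $s\kappa^{h-1}/(\log\kappa)^{O(h)}$ atom slots, and $2^{O(h)}s\kappa^{h-1}$ slots suffice. The lower bound allows any network depth and fan-in, and holds even when the target invariants are linear.

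Without a bound on the depth of the invariant, $s^{1+c}$ slots are necessary, for a small absolute constant $c>0$. In Boolean terms, no AND/OR tree of near-linear size yields all formulas of size $s$ by substitution of literals and constants. In contrast, a gated network that may share subnetworks needs only $O(s)$ wires.

## 1 Introduction

Verifying a loop requires an invariant, and data-driven systems look for one by fitting a formula to execution traces. Continuous Logic Networks [2] fit the coefficients of a given template by gradient descent. Yao et al. [1] remove the template by attaching a learnable gate to each input of each conjunction and disjunction. Their implementation has ten clauses of two atoms each, and they propose adding layers for more complex formulas.

We ask how far this approach can be taken. A template for an invariant with $s$ atoms has $s$ slots. How many slots must one network have to replace all such templates? A lower bound faces three challenges:

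(i) *Repeated and negated atoms.* The network need only produce an equivalent formula. For example, a conjunction of four clauses expresses $(A\wedge B)\vee(C\wedge D)$ without containing its shape.

(ii) *Reusable slack.* Extra slots spent on rearranging one layer of a formula might also pay for rearranging the others. A polynomial lower bound must show that these costs accumulate.

(iii) *New atoms.* The slots may learn nonlinear constraints that do not occur in the intended invariant.

The following loop isolates the question. Here $F$ is an AND/OR formula.

```c
// pre:  k >= 0 && F(a_1 > 0, ..., a_s > 0)
while (k > 0) { k -= 1; a_1 *= 2; ...; a_s *= 2; }
// post: F(a_1 > 0, ..., a_s > 0)
```
**Figure 1.** The postcondition is a sufficient invariant, and every sufficient invariant agrees with it at $k=0$.

Existing lower bounds for universal trees [3, 4, 8] require the target to embed in the network, so they do not address these challenges. We obtain three results.

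**Bounded depth.** We give nearly matching bounds for tree-shaped networks with atoms of bounded degree. For invariants of fixed depth $h$, dispensing with the template multiplies the size by $(\log s)^{h-1-o(1)}$. A classical universal tree is therefore almost optimal, even against arbitrary rewriting. For CNF invariants, the answer is $s\log s$ up to a power of $\log\log s$.

**Unrestricted depth.** For the same networks, the overhead is at least $s^c$. The constant $c>0$ given by the proof is very small, and we do not compute it.

**Sharing.** If a node may feed several others, the overhead falls to a constant.

In summary, the contributions are:

- nearly tight bounds for universal AND/OR trees under substitution of literals and constants (Theorem 4.1), with a polynomial lower bound as a consequence (Corollary 4.2);
- the same lower bounds for loop invariants, up to a factor $4d^2$ for atoms of degree $d$ (Theorem 5.1);
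- a universal gated network with sharing and linear size (Theorem 5.2).

All of these concern what a network can express. We make no claim about the convergence of training.

We give definitions in §2 and outline the proof in §3. The Boolean bounds are in §4 and their application is in §5. We discuss related work in §6 and conclude in §7. The longer proofs are in the appendices.

## 2 Background

Logarithms have base 2, and $x_+=\max(x,0)$.

### 2.1 Loop Invariant Inference

A formula is a *sufficient invariant* of a loop if the precondition implies it, each iteration preserves it, and it implies the postcondition when the loop condition is false. Program variables range over the integers.

### 2.2 Gated Continuous Logic Networks

A *tree-shaped G-CLN* is a tree of gated conjunctions, gated disjunctions and negations. Its leaves are *slots*. Each slot holds an atom $p\bowtie0$, where $p$ is a real polynomial of degree at most $d$ and ${\bowtie}\in\{=,\ne,<,\le,>,\ge\}$. The tree and its node types are fixed before the loop is seen. Atoms and gates may be chosen freely for each loop.

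The extraction algorithm of [1] discards every input whose gate is at most $1/2$, and outputs the remaining formula. An empty conjunction is true and an empty disjunction is false. The t-norm and the activation functions play no role below.

### 2.3 AND/OR Trees

An *AND/OR tree* has internal nodes of type $\wedge$ or $\vee$, with any fan-in. Its *size* is its number of leaves, and $|v|$ is the number of leaves below a node $v$. Labeling the leaves with literals and constants gives a *formula*. A tree *realizes* a Boolean function if some labeling computes that function. A formula is *monotone read-once* if its labels are distinct unnegated variables.

For a type $\circ\in\{\wedge,\vee\}$, a *$\circ$-strategy* picks one child at every node of type $\circ$. It *reaches* $v'$ from $v$ if the downward path from $v$ to $v'$ respects these picks. By default, $v$ is the root.

## 3 Workflow

The lower bound has three stages.

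(i) We choose about $\kappa^{h-1}$ read-once formulas, which differ in the fan-ins of their layers.

(ii) We give each leaf of the network a *profile*, which records the scales at which its path passes through conjunctions and disjunctions. If a small tree realizes one of our formulas, then at least $s/4$ of its leaves have profiles resembling that formula.

(iii) We show that one profile resembles few of the formulas, and count.

Stage (ii) is the main step. We walk down the formula and the network together, and use second moments to control their disagreement at every layer.

## 4 Theory

We first state the bounds, then reduce the lower bound to two facts about profiles. Finally we prove the lemma that handles repetition and negation.

### 4.1 Universal AND/OR Trees

Let $u(s,h)$ be the least size of a tree that realizes every formula of size at most $s$ and depth at most $h$. The depth of this tree is unrestricted.

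**Theorem 4.1.** *There is an absolute constant $C$ such that, whenever $h\ge1$ and $\kappa=(\log s)/h\ge4$,*
$$B(s,h):=\frac{s\,\kappa^{h-1}}{(\log\kappa)^{Ch}}\ \le\ u(s,h)\ \le\ C^h s\,\kappa^{h-1}.$$
*The lower bound holds even if only monotone read-once formulas must be realized.*

*Proof of the upper bound.* We use the classical recursion for universal trees (see [6, 8]). Let $A^\circ(s,0)$ be a leaf. Let $A^\circ(s,h)$ have a root of type $\circ$ and subtrees $A^{\circ'}(\lfloor s/j\rfloor,h-1)$ for $1\le j\le s$, where $\circ'$ is the other type.

Given a formula, merge adjacent nodes of equal type. Then add unary nodes so that types alternate and all leaves have depth $h$. The $j$-th largest subtree of the root has size at most $s/j$. By induction the formula embeds in $A^\wedge(s,h)$ or $A^\vee(s,h)$, with neutral constants in the unused branches. Join these two trees under a new root.

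The leaves of each tree correspond to tuples with $j_1\cdots j_h\le s$. Their number is at most
$$\sum_{j_1\cdots j_{h-1}\le s}\frac{s}{j_1\cdots j_{h-1}}\le s^{1+1/\kappa}\,\zeta(1+1/\kappa)^{h-1}\le2^hs(1+\kappa)^{h-1}.\qquad\square$$

The lower bound is proved in §4.2.

**Corollary 4.2.** *There is an absolute $c>0$ such that, for all large $s$, a tree realizing every monotone read-once formula of size at most $s$ has size at least $s^{1+c}$.*

*Proof.* Choose $\kappa_1\ge4$ so that $\kappa/(\log\kappa)^C\ge2$ for all $\kappa\ge\kappa_1$. Take $h=\lfloor(\log s)/\kappa_1\rfloor$. Then $\kappa_1\le\kappa\le2\kappa_1$, and $B(s,h)\ge s2^h/\kappa\ge s^{1+1/\kappa_1}/(4\kappa_1)$. $\square$

### 4.2 Hard Templates and Profiles

Realizing a conjunction of $s$ variables takes $s$ leaves. By enlarging $C$, we may therefore assume that $\kappa$ exceeds any fixed constant. We may also assume $s=2^n$, at a loss of $2^{O(h)}$. Put
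$$E=h\log\kappa,\qquad K=\lceil2\kappa/3\rceil.$$
Let $U$ be a tree of size $N$. We may assume $s\le N\le s\kappa^h$, that is,
$$n\le\log N\le n+E.\tag{1}$$
By splitting nodes and suppressing unary ones, we make $U$ binary. Implied constants below are absolute.

Let $W$ consist of the integer sequences $w=(n_1,\dots,n_h)$ with sum $n$ such that
$$0\le n_1+\dots+n_t-\lfloor t\kappa\rfloor\le\kappa/4\qquad(1\le t<h).$$
Then $|W|\ge(\kappa/4)^{h-1}$ and $K\le n_t\le2K$.

Let $T_w$ be the monotone read-once formula of depth $h$ whose nodes at level $t$ have $2^{n_t}$ children. The root is at level 1. Odd levels have type $\vee$ and even levels have type $\wedge$. The formula has $s$ variables.

Give the edge of $U$ from $v$ to a child $v'$ the *length* $\log(|v|/|v'|)$, and let its *color* be the type of $v$. Laying the edges from the root to a leaf end to end colors the interval $[0,\log N]$. This coloring is the leaf's *profile*. It does not depend on a labeling.

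A leaf *$\Delta$-fits* $w$ if its profile can be cut into consecutive, possibly empty, intervals $I_1,\dots,I_h$ with
$$\sum_t(n_t-c_t)_+\le\Delta,$$
where $c_t$ is the length of the part of $I_t$ colored with the type of level $t$.

**Proposition 4.3.** *There is an absolute $C_1$ with the following property. If $U$ satisfies (1) and realizes $T_w$, where $w\in W$, then at least $s/4$ leaves of $U$ $C_1E$-fit $w$.*

*Proof.* See Appendix A. $\square$

**Lemma 4.4.** *Under (1), each leaf $C_1E$-fits at most $(\log\kappa)^{O(h)}$ members of $W$.*

*Proof.* See Appendix B. $\square$

*Proof of the lower bound in Theorem 4.1.* If $U$ realizes every $T_w$, counting fitting pairs gives
$$N(\log\kappa)^{O(h)}\ge\frac s4\Big(\frac\kappa4\Big)^{h-1}.\qquad\square$$

### 4.3 Repetition and Negation

The next lemma is the only place where Proposition 4.3 uses the labeling of $U$. It selects one occurrence of each variable, and describes the selection separately for the two types.

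**Lemma 4.5.** *Suppose $U$ realizes $T_w$. There are a set $S$ of at least $s/2$ variables and distinct leaves $\ell(i)$ of $U$, for $i\in S$, with the following property. For either type $\circ$, a uniformly random $\circ$-strategy $\sigma$ of $T_w$ can be coupled with a $\circ$-strategy $\sigma'$ of $U$ so that*
$$\Pr[\sigma'\text{ reaches }\ell(i)\mid\sigma\text{ reaches }i]\ge\frac{s}{2N}\qquad(i\in S).$$

*Proof.* Let each internal node of $T_w$ independently point to a uniformly random child. The pointers at nodes of type $\circ$ form $\sigma$. Following all pointers from the root leads to a variable $i^*$.

Assign values from the top down. A node passes its value to the child it points to. Its other children receive the neutral value, which is 0 below $\vee$ and 1 below $\wedge$. Root values 1 and 0 give inputs $X$ and $Y$ respectively. These differ only at $i^*$, and $T_w(X)=1$, $T_w(Y)=0$.

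Fix a labeling of $U$ that computes $T_w$. At each $\vee$-node pick the first child that is true on $X$. At each $\wedge$-node pick the first child that is false on $Y$. If no such child exists, pick the first child. The picks at nodes of type $\circ$ form $\sigma'$.

Following all these picks from the root visits only nodes that are true on $X$ and false on $Y$. The final leaf is therefore labeled with $i^*$. If $r_i$ leaves are labeled with $i$, then one of them, $\ell(i)$, is the final leaf with probability at least $1/r_i$ given $i^*=i$. Let $S=\{i:r_i\le2N/s\}$. Since $\sum_ir_i\le N$, we have $|S|\ge s/2$.

It remains to change the conditioning. Take $\circ=\vee$, so that $\sigma'$ is a function of $X$. If $\sigma$ reaches $i$, every ancestor of $i$ has value 1 in the construction of $X$. Then $X$ does not depend on the pointers at the $\wedge$-ancestors of $i$. So $X$ has the same law given that $\sigma$ reaches $i$ as given $i^*=i$. The case $\circ=\wedge$ is dual, with $Y$ in place of $X$. $\square$

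## 5 Nonlinear Invariant Learning

### 5.1 Tree-Shaped Networks

**Theorem 5.1.** *Fix a tree-shaped G-CLN with $N$ slots of degree at most $d$, where $d\ge1$. Suppose $(\log s)/h\ge4$ and $4d^2N<B(s,h)$. Then there is a loop with $s+1$ integer variables such that:*

1. *it has a sufficient invariant of depth at most $h$ with at most $s$ linear atoms;*
2. *no choice of atoms and gates makes the network output a sufficient invariant.*

*For large $s$, the same holds without the depth bound if $4d^2N<s^{1+c}$.*

*Proof.* Suppose the network succeeds on Figure 1 for every monotone read-once $F$ in the relevant class. For a given $F$, substitute $k=0$ in its output. The result is equivalent to $F(a_1>0,\dots,a_s>0)$.

Restrict to the points $a_j=\pm M^{(d+1)^j}$, where $M$ is a large integer. Distinct monomials of degree at most $d$ have distinct powers of $M$ as their absolute values. For large $M$, each nonzero polynomial in the output therefore has the sign of its dominant term at all these points. Hence each atom is a constant, a parity, or a negated parity of at most $d$ of the bits $[a_j>0]$.

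Let $P_1$ be a leaf and let $P_{2r}=(P_r\wedge P_r)\vee(P_r\wedge P_r)$. For the least power of two $r\ge d$, the tree $P_r$ realizes all these functions and has fewer than $4d^2$ leaves.

Push the network's negations to its slots, and replace each slot by $P_r$. A discarded branch is simulated by labeling all its leaves with the neutral constant. The resulting tree is independent of $F$, has at most $4d^2N$ leaves, and realizes every $F$. This contradicts Theorem 4.1 or Corollary 4.2. $\square$

Conversely, the upper bound in §4.1 is an embedding. It gives a G-CLN with at most $C^hs\kappa^{h-1}$ slots that expresses every formula of depth $h$ with $s$ atoms of degree at most $d$.

Trying several architectures does not avoid the lower bound. They can be joined under one gated disjunction, so the bound applies to their total size.

### 5.2 Networks with Sharing

Now allow the network to be a directed acyclic graph with a gate on each wire. Formula extraction is unchanged.

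**Theorem 5.2.** *For every $s$ there is a gated network with sharing that has $O(s)$ slots and wires, and expresses every formula with at most $s$ occurrences of atoms that its slots can hold.*

*Proof.* See Appendix C. $\square$

## 6 Related Work

**Neural Invariant Inference.** Continuous Logic Networks are due to Ryan et al. [2] and gating to Yao et al. [1]. The latter prove that, with Boolean gates and limiting activation parameters, a network agrees with its extracted formula. They do not bound the size needed to cover a class of formulas.

**Universal Trees.** The closest work is that of Young, Chu and Wong [3]. They construct AND/OR trees of size $O(s^{2.376})$ in which all formulas of size $s$ embed, and prove an $\Omega(s\log s)$ lower bound. Gawrychowski and Łopuszański [4] raise that lower bound to $\Omega(s^{2.185})$. Related constructions appear in [5, 6]. For level-preserving embeddings of bounded height, Jurdziński and Lazić [7] give upper bounds and Czerwiński et al. [8] give lower bounds.

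These lower bounds, including the exponent 2.185, apply only to embeddings. Realization is more permissive. By Spira's theorem [9], a tree of depth $O(\log s)$ realizes all formulas of size $s$, although deep alternating formulas cannot embed in it. We know of no earlier lower bound of the form $s^{1+c}$ for realization.

**Formula Complexity.** Lemma 4.5 uses Khrapchenko's pairs of neighboring inputs [10], the walk of Karchmer and Wigderson [11], and the input distribution of Saks and Wigderson [12]. The idea that the layers must be resolved in order comes from pointer chasing [13]. The rebuilding in Appendix A.1 is a variant of heavy-path balancing. Sergeev [14] proved a different restriction on the shape of formulas: over the monotone basis, depth can exceed the logarithm of size by a constant factor.

**Universal Circuits.** Valiant [15] simulates all circuits of size $s$ with one circuit of size $O(s\log s)$. Theorem 5.2 saves the logarithm because its targets are formulas and its slots can be relabeled. Its proof combines an evaluation order like that of Sethi and Ullman [16] with recursive simulation in the spirit of Pippenger and Fischer [17].

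## 7 Conclusion

For tree-shaped G-CLNs with polynomial atoms of bounded degree, removing templates costs a factor $(\log s)^{h-1-o(1)}$ at fixed depth $h$, and a polynomial factor in general. Sharing reduces the cost to a constant. The best exponent in Corollary 4.2 remains open, as does the case of atoms of unbounded degree.

## A Proof for Proposition 4.3

Write $T=T_w$. Take $S$ from Lemma 4.5, and identify each $i\in S$ with the leaf $\ell(i)$.

### A.1 Rebuilding the Tree

One edge of $U$ may be very long. We need to be able to stop partway along a few such edges.

Call the root a *head*. If a head $v$ is not a leaf, the nodes at or below it with more than $|v|/2$ leaves form a path. The children leaving this path are the *exits* of $v$, and are again heads. The path and its outgoing edges form the *section* of $v$. The *rank* of the section is the number of heads strictly above $v$. Sizes at least halve between heads, so ranks are less than $\log N$. Color each exit with its parent's type.

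To *rebuild* a section, collect the exits of each color $\circ$ in a binary tree of $\circ$-nodes. By Kraft's inequality, we can put each exit $v'$ at depth at most $\lceil\log(|v|/|v'|)\rceil$ in that tree. If both colors occur, join the two trees under a top node. Give this node the color of the group with fewer leaves below it, breaking ties arbitrarily.

Fix one rebuilding of each section. Let $U_J$ be obtained by rebuilding the sections with ranks in a set $J$, and let $U^*$ be obtained by rebuilding all sections.

**Lemma A.1.**

1. *$U^*$ has depth at most $3\log N$.*
2. *The profiles of a leaf in $U$ and $U_J$ differ on a set of length at most $|J|$.*
3. *The conclusion of Lemma 4.5 holds for $U_J$, with the same $S$ and probability at least $2^{-|J|}s/(2N)$.*

*Proof.* For 1, the rebuilt path from $v$ to an exit $v'$ has at most $1+\lceil\log(|v|/|v'|)\rceil\le3\log(|v|/|v'|)$ edges.

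For 2, both the old and the rebuilt path from $v$ to $v'$ have the color of $v'$ after their first unit of length.

For 3, any two exits of color $\circ$ have a lowest common ancestor of type $\circ$ in $U$. So $\sigma'$ reaches at most one of them from $v$. In the rebuilt section, steer toward that exit. If the top node has type $\circ$, pick its child by a fresh fair coin. Each previously reached exit is still reached with probability at least $1/2$. $\square$

### A.2 The Joint Walk

Fix $V=U_J$ and integer *targets* $m=(m_1,\dots,m_h)$ with $0\le m_t\le n_t$. A *state* is a pair $(u,v)$ of nodes of $T$ and $V$. Its *cell* is the set of elements of $S$ below both nodes.

The walk of $i\in S$ starts at the two roots and moves toward $i$. The *cost* of a move is $\log(\text{old cell size}/\text{new cell size})$. Round $t$, for $t=1,\dots,h$, has two parts:

1. Move $v$ down until the cost incurred in this round is at least $m_t$, or $v$ is a leaf.
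2. Move $u$ down once, from level $t$.

By induction, all elements of the current cell have had the same walk so far. For uniform $i\in S$, each possible next move thus has conditional probability $2^{-\text{cost}}$.

For round $t$, define three costs, each rounded up to an integer:

- $o_t$, the total cost of the $V$-moves from nodes with the type of level $t$;
- $f_t$, the total cost of the other $V$-moves;
- $b_t$, the cost of the $T$-move.

Let $\bar o_t$ be the total length of the edges counted in $o_t$. The final cell is $\{i\}$, so
$$n-1\le\sum_t(o_t+f_t+b_t)\le n+3h.\tag{2}$$

We say that a bound $O(E)$ holds for *almost all* $i$ if, for every constant $A$, it has at most $2^{-AE}s$ exceptions when its implied constant is large enough in terms of $A$ alone.

**Lemma A.2.** *For fixed $J$ and $m$, almost all $i$ satisfy*
$$\sum_t(o_t-\bar o_t)_+=O(E),\qquad\sum_t(b_t-n_t)_+=O(E).$$
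*If $V=U^*$, then for almost all $i$ the last $V$-moves of the rounds have total cost $O(E)$.*

*Proof.* Give the $T$-move of round $t$ length $n_t$. For every move, the conditional expectation of $2^{\text{cost}-\text{length}}$ is at most 1. Fix a set of rounds, and multiply these factors over the moves counted in their $o_t$, or over those counted in their $b_t$. Either product has expectation at most 1. Markov's inequality and a union bound over the $2^h$ sets give the first two claims. Rounding adds at most $h$.

Call a $V$-move *large* if its cost exceeds $2\log\kappa$. At a binary node at most one move is large. If its probability is $q$, it contributes $q\cdot q^{-1/2}\le1/\kappa$ to the expectation of $2^{\text{cost}/2}$. Hence the total cost $L$ of the large moves in $U^*$ satisfies
$$\mathbb E\,2^{L/2}\le(1+1/\kappa)^{3\log N}=2^{O(h)}.$$
So $L=O(E)$ for almost all $i$. The last moves that are not large cost at most $2E$ in total. $\square$

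### A.3 Second Moments

Set $x_h=y_h=0$. For $t=h,\dots,1$, define
$$\lambda_t=\min(x_t,b_t),\qquad x_{t-1}=(y_t+n_t-b_t-o_t)_+,\qquad y_{t-1}=(x_t-\lambda_t-f_t)_+.\tag{3}$$
Let $\delta_t\ge0$ be the total amount added by the two truncations at zero in (3).

In the next proof, $x_t$ and $y_t$ measure the gap between a second-moment bound and the square of a first-moment bound. Each truncation improves the first-moment bound.

**Lemma A.3.** *For fixed $J$ and $m$ with $|J|\le h$, almost all $i$ satisfy $\sum_t\delta_t=O(E)$.*

*Proof.* Fix a sequence $\tau=(o_t,f_t,b_t)_t$, and let $S_\tau$ be the set of variables with this sequence. Fix a type $\circ$, and let $\sigma$ be a uniformly random $\circ$-strategy of $T$.

For a state $(u,v)$, count the elements of $S_\tau$ in its cell that are reached from $u$ by $\sigma$ and from $v$ by a $\circ$-strategy of $V$. Let $Z_{u,v}$ be the maximum of this count over the latter strategy. It depends only on the picks of $\sigma$ in the subtree of $u$.

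Working backward through the rounds, we maintain bounds
$$\mathbb EZ\le\mu,\qquad\mathbb EZ^2\le\mu^22^\theta$$
for all states at the current stage. At the end of round $h$ we have $Z\le1$, so we start with $(\mu,\theta)=(1,0)$. Only successor states whose cells meet $S_\tau$ contribute. There are three cases.

**$T$-move at a level of type $\circ$.** At most $2^{b_t}$ children contribute. The strategy $\sigma$ picks one of the $2^{n_t}$ children, independently of its picks below. We may take
$$(\mu,\theta)\leftarrow(2^{b_t-n_t}\mu,\ \theta+n_t-b_t).$$

**$T$-move at a level of the other type.** Now $Z$ is at most a sum of at most $2^{b_t}$ independent variables, one for each contributing child. So $\mathbb EZ\le2^{b_t}\mu$ and $\mathbb EZ^2\le2^{2b_t}\mu^2+2^{b_t}\mu^22^\theta$. We may take
$$(\mu,\theta)\leftarrow(2^{b_t+1}\mu,\ (\theta-b_t)_+).$$

**The $V$-moves of a round.** Let $\alpha$ be their rounded cost at $\circ$-nodes, and $\beta$ their rounded cost at the other nodes. Thus $(\alpha,\beta)$ is $(o_t,f_t)$ or $(f_t,o_t)$. Each contributing end state has probability at least $2^{-\alpha-\beta}$, so there are at most $2^{\alpha+\beta}$ of them.

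One $\circ$-strategy reaches at most $2^\beta$ of them. To see this, follow the strategy at $\circ$-nodes and move in proportion to cell sizes elsewhere. This process stops at each reached contributing state with probability at least $2^{-\beta}$.

Hence $\mathbb EZ\le2^{\alpha+\beta}\mu$. By Cauchy–Schwarz, $Z^2$ is at most $2^\beta$ times the sum of the squares of its values at the end states. Therefore
$$\mathbb EZ^2\le(2^{\alpha+\beta}\mu)^2\,2^{\theta-\alpha}.$$
Using $\mathbb EZ\le(\mathbb EZ^2)^{1/2}$ when $\theta<\alpha$, we may take
$$(\mu,\theta)\leftarrow\big(2^{\alpha+\beta-(\alpha-\theta)_+/2}\mu,\ (\theta-\alpha)_+\big).$$

These updates reproduce (3). At the end of round $t$, the value of $\theta$ is $y_t$ if level $t$ has type $\circ$, and $x_t$ otherwise. Let $D_\circ$ be the sum of the terms $(\alpha-\theta)_+$ for type $\circ$. Then $D_\wedge+D_\vee=\sum_t\delta_t$.

Let $\pi$ be the product of $2^{-n_t}$ over the levels of type $\circ$. This is the probability that $\sigma$ reaches a given variable. At the roots, the updates and (2) give
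$$\mathbb EZ\le\pi s\,2^{4h-D_\circ/2}.$$
Lemma A.1(3) and (1) give
$$\mathbb EZ\ge\pi|S_\tau|\,2^{-h-1-E}.$$
Choose the type with the larger $D_\circ$. Then $|S_\tau|\le s\,2^{O(E)-\sum_t\delta_t/4}$. By (2), there are at most $\binom{n+6h}{3h}=2^{O(E)}$ sequences $\tau$. Summing over them proves the lemma. $\square$

### A.4 Choosing the Targets

There are $2^{O(E)}$ pairs $(J,m)$ with $|J|\le h$. By a union bound, at least $s/4$ variables satisfy Lemmas A.2 and A.3 for all these pairs, and Lemma A.2 for $U^*$ and every $m$. Fix such a variable $i$. We choose $J$ and $m$ for it, and show that it fits $w$.

Put
$$l_t=n_t-o_t-f_t,\qquad e_t=(b_t-l_t)_+,\qquad g_t=\min\big(K,\max(e_{t-1},f_{t-1},f_{t-2})\big),$$
where $e_t=f_t=0$ for $t\le0$. We use the targets $m_t=n_t-g_t$. Thus a disagreement between the trees slows the walk in $V$ for the next round or two.

Construct $J$ round by round, starting with the empty set. Compute $m_t$ from the earlier rounds in the current $U_J$. Run round $t$ in $U^*$. If it makes a $V$-move, add to $J$ the rank of the section containing its last edge.

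A newly added section lies below all edges used earlier, so the earlier rounds are unchanged. Round $t$ has the same last edge in $U_J$ as in $U^*$, because this edge belongs to both trees and the target is not yet met at its upper end. At the end, $|J|\le h$.

Let $\omega_t$ be 2 plus the cost of the last $V$-move of round $t$, or 2 if there is none. Lemma A.2 for $U^*$ gives $\sum_t\omega_t=O(E)$. The stopping rule gives
$$l_t\ge g_t-\omega_t,\qquad\text{and either }l_t\le g_t\text{ or }b_t=0.\tag{4}$$
The last alternative covers the case where $v$ has become a leaf.

Write $z_t=x_t+y_t$. By (3),
$$z_{t-1}=z_t+l_t-b_t-\lambda_t+\delta_t.\tag{5}$$
By (2), $\sum_t(l_t-b_t)\le1$. Summing (5) and using Lemma A.3 gives $\sum_t\lambda_t=O(E)$. So the quantities
$$\varepsilon_t=\delta_t+\lambda_t+\omega_t+(b_t-n_t)_+$$
have sum $O(E)$. Error terms with index above $h$ are taken to be zero.

**Step 1: $\sum_te_t=O(E)$.** We claim that $\min(e_t,K)\le\varepsilon_t+\varepsilon_{t+1}$.

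If $\lambda_t=b_t$, then (4) gives $e_t\le\lambda_t+\omega_t$. Otherwise $\lambda_t=x_t$, and (5) gives $y_t\ge b_t-l_t-\delta_t$. If $y_t=0$, it follows that $e_t\le\delta_t$.

If $y_t>0$, then $t<h$, and (3) forces $\lambda_{t+1}=b_{t+1}$. By (3) and (4),
$$\lambda_t=x_t\ge l_{t+1}-b_{t+1}\ge g_{t+1}-\omega_{t+1}-\lambda_{t+1}.$$
Since $g_{t+1}\ge\min(e_t,K)$, the claim follows.

Also $e_t\le b_t+\omega_t\le2K+\varepsilon_t$, so $e_t\le2\min(e_t,K)+\varepsilon_t$. This completes Step 1.

It follows that $\sum_t|b_t-l_t|\le1+2\sum_te_t=O(E)$. Hence the quantities $\eta_t=\varepsilon_t+|b_t-l_t|$ have sum $O(E)$. By (5), $|z_t-z_{t-1}|\le\eta_t$.

**Step 2: $\sum_tf_t=O(E)$.** By (3), $f_t\le z_t+\delta_t$. We claim that
$$\min(f_t,K)\le2(\eta_t+\eta_{t+1}+\eta_{t+2}).$$
For $t\ge h-1$, this follows from $z_h=0$. Let $t\le h-2$. If $\lambda_r=b_r$ for some $r\in\{t+1,t+2\}$, then
$$\min(f_t,K)\le g_r\le l_r+\omega_r\le\eta_r.$$
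Otherwise $\lambda_r=x_r$ for both values of $r$. Then (3) gives $y_{t+1}=0$. So $z_{t+1}=\lambda_{t+1}$ and $z_t\le2\eta_{t+1}$, which proves the claim.

By (4), $f_t\le2K+\omega_t$, so $f_t\le2\min(f_t,K)+\omega_t$. This completes Step 2.

**Step 3: the leaf fits.** Steps 1 and 2 give $\sum_tg_t=O(E)$. By (4), $l_t\le g_t+|b_t-l_t|$. Since $n_t-o_t=l_t+f_t$, we obtain $\sum_t(n_t-o_t)_+=O(E)$. Lemma A.2 now gives
$$\sum_t(n_t-\bar o_t)_+=O(E).$$
Cut the profile of $i$ in $U_J$ at the ends of rounds $1,\dots,h-1$. These intervals show that $i$ $O(E)$-fits $w$ in $U_J$. Returning to $U$ adds at most $h$ to the error, by Lemma A.1(2). $\square$

## B Proof for Lemma 4.4

Suppose the leaf $C_1E$-fits $w$, with intervals $I_t$ and cut points $0=P_0\le\dots\le P_h=\log N$. Color all of $I_t$ with the type of level $t$. Since $\sum_tc_t\ge n-C_1E$, inequality (1) shows that this coloring differs from the profile on length $O(E)$. Also
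$$\sum_t\big||I_t|-n_t\big|=\log N-n+2\sum_t(n_t-|I_t|)_+=O(E).\tag{6}$$

Fix one fitting sequence as a reference, with cut points $Q_0,\dots,Q_h$. Its coloring differs from that of any other fitting $w$ on length $O(E)$.

Call $t\in\{1,\dots,h-1\}$ *regular* if both $|I_t|$ and $|I_{t+1}|$ are at least $K/2$. By (6), only $O(E/K)$ indices are irregular. For regular $t$, put
$$d_t=\min\big(K/4,\ \min_j|P_t-Q_j|\big).$$
On $(P_t-d_t,P_t+d_t)$ the reference coloring is constant, while the coloring for $w$ changes at the midpoint. They therefore disagree there on length $d_t$. These intervals are disjoint, so $\sum_td_t=O(E)$.

Call $t$ *near* if it is regular and $d_t<K/4$, and *far* otherwise. There are $O(E/K)$ far indices. By (6) and $n_t\le2K$, their intervals $I_t$ have total length $O(E)$.

The following data determine $w$:

- the set of far indices;
- for each near $t$, the least index $j$ of a nearest $Q_j$, and the integer $\lfloor P_t\rfloor-\lfloor Q_j\rfloor$;
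- for each far $t$, the integer $\lfloor P_t\rfloor-\lfloor P_{t-1}\rfloor$;
- for each $t\le h$, the integer $n_t-\lfloor P_t\rfloor+\lfloor P_{t-1}\rfloor$.

The indices $j$ form a nondecreasing sequence, so they and the far set have $2^{O(h)}$ possibilities. The remaining data are at most $2h$ integers whose absolute values sum to $O(E)$. These have at most $2^{2h}\binom{O(E)+2h}{2h}=(\log\kappa)^{O(h)}$ possibilities. $\square$

## C Proof for Theorem 5.2

Push negations into the atoms and make the formula binary. Evaluate it by a stack program, computing the larger operand of each operation first. Just before an operation whose second operand has $k$ leaves, insert $\lfloor\log k\rfloor^2$ idle steps.

At most $s/2^j$ operations have two operands of size at least $2^j$. Indeed, they are the branching nodes of the subtree formed by the nodes of size at least $2^j$, and that subtree has at most $s/2^j$ terminal nodes. So there are at most $s\sum_jj^22^{-j}=6s$ idle steps. Pad the program with idle steps to the least power of two that is at least $8s$.

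Each stack entry below the top is the first operand of a pending operation, whose second operand includes all entries above it. It is therefore at least as large as those entries together. Hence, for $q\ge2$, the entries above the $q$-th entry from the top have total size at least $2^{q-2}$.

Consider a window of $L$ consecutive steps.

**Inputs.** Suppose the window pops $r$ entries that were present at its start. For $3\le q\le r$, the operation popping the $q$-th of them is preceded by at least $(q-2)^2$ idle steps. These steps come after the operation popping the $(q-1)$-st, so they lie inside the window. Thus $r=O(L^{1/3})$.

**Outputs.** Suppose the window leaves $r\ge2$ new entries on the stack. All but the lowest consist of atoms pushed inside the window. Thus $2^{r-2}\le L$.

We now build a block with $O(L^{1/3})$ input and output ports that can simulate any such window. A gated disjunction with exactly one open gate copies the chosen input. So any routing from $p$ sources to $q$ destinations can be selected using $pq$ wires.

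For $L=1$, the block has its own slot. It selects among that slot, the conjunction of its two inputs, and their disjunction.

The block for $2L$ consists of two blocks for $L$. The first selects its inputs from the input ports. The second selects its inputs from those ports and the outputs of the first. The output ports select from the outputs of both.

This network is acyclic, and its number of wires satisfies
$$R(2L)=2R(L)+O(L^{2/3}).$$
Hence $R(L)=O(L)$. The block for the whole program has $O(s)$ slots and wires, and one of its output ports gives the required formula. $\square$
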